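# Monotonicity testing under sources with memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotonicity tester must distinguish a monotone function $f:[n]^d\to\mathbb R$ from one that is $\varepsilon$-far from monotone under a distribution $\mathcal D$. Ailon and Chazelle bounded its query complexity in terms of the Shannon entropy $H$ of $\mathcal D$, assuming independent coordinates. We give a bound for dependent coordinates. Suppose that the maximal leakage between each prefix and the remaining suffix is at most $\log K$ in both directions. Then $O(K^2dH/\varepsilon^2)$ expected queries suffice if $\mathcal D$ is known, and $O(K^2d^2\log n/\varepsilon^2)$ suffice if it can only be sampled. This gives polynomial testers under all Markov chains and all hidden Markov sources with polynomially many states. For nonadaptive testers that only sample $\mathcal D$, the exponent 2 of $K$ in the number of samples and queries is optimal.

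*Keywords:* Property testing; Information theory; Markov sources

## 1. Introduction

A property tester reads a few values of a function $f$ and decides whether $f$ has a given property or is far from having it. When the arguments of $f$ come from a distribution $\mathcal D$, the appropriate distance between $f$ and $g$ is $\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]$. The tester may know $\mathcal D$, or it may only be able to sample from it. In either case, one would like to read the cost of testing off the information content of $\mathcal D$.

Ailon and Chazelle [1] did this for monotonicity of real functions on $[n]^d$, ordered coordinatewise. For a known product distribution of entropy $H$, they gave a tester with $O(2^dH/\varepsilon)$ queries. They asked what happens without independence, and which other measures of $\mathcal D$ affect query complexity.

The product case is now well understood. Chakrabarty, Dixit, Jha and Seshadhri [5] obtained $O(H/\varepsilon)$ queries for known product distributions and $O(d\log n/\varepsilon)$ for unknown ones. For Boolean functions and constant $\varepsilon$, $d^{1/2+o(1)}$ queries suffice [3]. For an arbitrary unknown distribution, Halevy and Kushilevitz [10] proved an upper bound of $O((2\log n)^d/\varepsilon)$ and a lower bound of $2^{\Omega(d)}$. The gap between these settings is discussed in [7]. We know of no earlier polynomial bound even for all two-state Markov chains.

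We show that independence can be replaced by a bound on the information that the past and the future share. The *maximal leakage* [11] from a random variable $A$ to a random variable $B$ is
$$\log\sum_b\max_a\Pr[B=b\mid A=a].$$
We say that $\mathcal D$ has *memory at most $K$* if, for every $i$, the maximal leakage between $(x_1,\dots,x_i)$ and $(x_{i+1},\dots,x_d)$ is at most $\log K$ in both directions. Product distributions have memory 1. Our main result is the following.

**Theorem 1.** *Let $\mathcal D$ be a known distribution on $[n]^d$ with entropy $H$ and memory at most $K$. Monotonicity over $([n]^d,\mathcal D)$ has a nonadaptive, one-sided tester with expected query complexity $O(K^2dH/\varepsilon^2)$.*

Here $H$ is the joint entropy, which may be far smaller than the sum of the marginal entropies. There is also a version for unknown distributions.

**Theorem 2.** *There is a nonadaptive, one-sided monotonicity tester which, given $K$, works under every unknown distribution on $[n]^d$ of memory at most $K$. It uses $O(K^2d^2/\varepsilon^2)$ samples and $O(K^2d^2\log n/\varepsilon^2)$ queries.*

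**Corollary 3.** *Theorems 1 and 2 apply with*

1. *$K=k$ for every hidden Markov source with $k$ states, and $K=n$ for every Markov chain on $[n]$;*
2. *$K=d+1$ for every exchangeable distribution on $\{0,1\}^d$;*
3. *$K=n^p$ for every Markov random field with alphabet $[n]$ on a given graph of pathwidth $p$.*

*Moreover, for a fixed stationary ergodic source on $[n]$ and fixed $\varepsilon$, monotonicity is testable with $2^{o(d)}$ queries under the law of the first $d$ letters.*

The chains in item 1 need not be homogeneous or mixing, and transitions of probability zero are allowed.

When $K=1$, our bounds exceed those of [5] by a factor $d/\varepsilon$. The exponent of $K$ in Theorem 2, however, cannot be improved. Both of the following theorems take $\varepsilon=1/12$ and allow two-sided error.

**Theorem 4.** *Consider testing Boolean functions on $\{0,1\}^d$ under an unknown distribution of memory at most $K$. For all large $K$, each of the following holds for some $d=O(\log^4K)$.*

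*(a) Every nonadaptive tester uses at least $K^{2-o(1)}$ samples and queries in total.*

*(b) Every tester uses $\Omega(K/\log^2K)$ samples and queries in total.*

One might expect treewidth to replace pathwidth in Corollary 3. For hidden fields and nonadaptive testers, it does not. A *hidden Markov field* is obtained from a Markov random field by letting each vertex output a block of bits determined by its state.

**Theorem 5.** *Let $G$ be a connected graph of maximum degree at most 3 and pathwidth $p\ge1$, and let $T\ge|V(G)|$ be a sufficiently large integer. There is a known hidden Markov field on $G$, with $T^{O(1)}$ states per vertex and $d=T^{O(1)}$ bits, under which every nonadaptive tester for real functions makes $\Omega(T^{p/2})$ queries. Under every such field, $T^{O(p)}$ queries suffice.*

Complete binary trees have logarithmic pathwidth. So with polynomially many states, the worst-case nonadaptive complexity is polynomial on paths but $d^{\Theta(\log d)}$ on binary trees.

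The main ingredient is Lemma 11, which replaces the dimension reduction of [1,5]. We join violating pairs by paths that change the coordinates from left to right. If the endpoints are coupled so as to *maximize entropy*, these paths have small congestion in $L^2$ at every level.

The endpoints are chosen by a fractional form of the maximum-weight matchings of [5,6]. Routing violating pairs along monotone paths goes back to Lehman and Ron [13]. Maximum-entropy couplings are known as Schrödinger bridges [14], and related entropy inequalities for recombined pairs of points appear in [9,16]. The new points are the $L^2$ estimate and its use for dependent coordinates.

Section 2 contains definitions and states Lemma 11. Section 3 proves Theorem 2 and Corollary 3, and Section 4 proves Theorem 1. Sections 5 and 6 prove Theorems 4 and 5. Lemma 11 is proved in Section 7, and Section 8 lists open problems.

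## 2. Preliminaries

Throughout, $n\ge2$, $K\ge1$, $0<\varepsilon\le1$, and logarithms are base 2. A *violating pair* is a pair $x\le y$ with $f(x)>f(y)$.

**Definition 6.** The function $f$ is *$\varepsilon$-far* from monotone if $\Pr_{\mathcal D}[f\ne g]\ge\varepsilon$ for every monotone $g$. A *tester* accepts monotone functions and rejects $\varepsilon$-far ones, each with probability at least $2/3$. It may query any point of $[n]^d$. It is *one-sided* if it never rejects a monotone function. It is *nonadaptive* if it chooses its queries before seeing any value of $f$; the choice may depend on the sample points.

Suppose a set $C$ meets every violating pair. Let $g(x)=\max\{f(y):y\le x,\ y\notin C\}$, taking $\min f$ if there is no such $y$. Then $g$ is monotone and agrees with $f$ outside $C$. Hence $\mathcal D(C)\ge\varepsilon$ if $f$ is $\varepsilon$-far.

We write points as words. Let $P(u)$ be the probability that a sample begins with $u$, and $Q(v)$ the probability that it ends with $v$.

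**Definition 7.** Let $\Gamma\subseteq[n]^d$. The distribution $\mathcal D$ has *memory at most $K$ on $\Gamma$ at cut $i$* if there are nonnegative functions $\alpha$ on $[n]^i$ and $\beta$ on $[n]^{d-i}$, each of sum at most $K$, such that
$$\mathcal D(uv)\le\alpha(u)Q(v)\quad\text{and}\quad\mathcal D(uv)\le P(u)\beta(v)\qquad(uv\in\Gamma).\tag{1}$$
We omit the cut if this holds for all $0\le i\le d$, and we omit $\Gamma$ if it is the whole domain.

On the whole domain, the best choice of $\beta$ is $\beta(v)=\max_u\mathcal D(uv)/P(u)$, and similarly for $\alpha$. So this agrees with the definition in the introduction. We prove Theorems 1 and 2 under the weaker assumption that the memory is at most $K$ on a set of probability at least $1-\varepsilon/2$.

**Lemma 8.** *Fix a cut.*

*(a) A mixture of distributions of memories at most $K_1,\dots,K_k$ has memory at most $\sum K_j$. In particular, if the two sides are independent given a variable with $k$ values, the memory is at most $k$.*

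*(b) If $\theta\mathcal E\le\mathcal D\le\theta'\mathcal E$ with $\theta>0$, and $\mathcal E$ has memory at most $K$, then $\mathcal D$ has memory at most $K\theta'/\theta$.*

**Proof.** For (a), add the functions $\alpha$ of the components, and likewise the functions $\beta$. For (b), multiply those of $\mathcal E$ by $\theta'/\theta$. □

We use search trees as in [5,15]. Let $z_1\le\dots\le z_r$ be points with nonnegative weights $\omega_j$ of sum $\Omega$. Form a binary search tree on the indices by recursively placing a weighted median at the root. To *check* $z_j$ is to query it and its ancestors, and look for a violating pair among them.

**Lemma 9.** *Checking $z_j$ takes at most $1+\log(\Omega/\omega_j)$ queries. If $j<j'$ and neither check finds a violation, then $f(z_j)\le f(z_{j'})$.*

**Proof.** A subtree at depth $h$ has weight at most $2^{-h}\Omega$. For the second statement, compare both values with the value at the lowest common ancestor. □

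**Definition 10.** A *node* at level $i\in\{0,\dots,d\}$ is a pair $u|v$, with $u\in[n]^i$ and $v\in[n]^{d-i}$, whose *weight*
$$w(u|v)=P(u)Q(v)$$
is positive. It represents the point $uv$. A *step* goes from a node $u|sv$ to a node $ut|v$, where $s\le t$ are letters. A *route* is a sequence of $d$ consecutive steps from level 0 to level $d$. It is *violating* if its first and last points form a violating pair.

The weights at each level sum to 1. The following lemma is proved in Section 7.

**Lemma 11.** *Let $f$ be $\varepsilon$-far from monotone, and let $\mathcal D$ have memory at most $K$ on a set $\Gamma$ with $\mathcal D(\Gamma)\ge1-\varepsilon/2$. Let $B$ be a set of nodes that meets every violating route, and let $B_i$ be its part at level $i$. Then*
$$\sum_{i=0}^d\sqrt{w(B_i)}\ge\frac{\varepsilon}{4K},\qquad\text{and hence}\qquad w(B)\ge\frac{\varepsilon^2}{16K^2(d+1)}.$$

## 3. The distribution-free case with bounded memory

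We prove Theorem 2. Give each axis-parallel line the search tree for equal weights. The tester joins a prefix of one sample to a suffix of another.

**splice-test** $(f,\mathcal D,K,\varepsilon)$

```
1  repeat ⌈32 K² (d+1)² / ε²⌉ times
2      choose i uniformly from {0,…,d}
3      draw x and y independently from D
4      z ← (y_1,…,y_i, x_{i+1},…,x_d)
5      for each direction j in {i, i+1} ∩ [d]
           check z on its line in direction j
6  REJECT if a violating pair was seen, otherwise ACCEPT
```

Each iteration uses two samples and $O(\log n)$ queries, and monotone functions are always accepted.

Suppose $f$ is $\varepsilon$-far, and let $B$ be the set of nodes at which line 5 finds a violation. A violating route contains a step along which $f$ decreases. Both ends of that step are checked on their common line, so one of them is in $B$ by Lemma 9. An iteration selects a node of $B$ with probability $w(B)/(d+1)$. By Lemma 11, the tester accepts with probability at most $e^{-2}$. This proves Theorem 2. □

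**Proof of Corollary 3.** Apply Lemma 8(a). In item 1, condition on the state at the cut. In item 2, condition on the number of ones before the cut.

For item 3, we use Kinnersley's theorem [12]. It states that the pathwidth is the least $p$ for which the vertices can be ordered so that every initial segment contains at most $p$ vertices with a neighbor outside it. Order the coordinates in this way and condition on those vertices.

Finally, consider a stationary ergodic source of entropy rate $h$. The Shannon–McMillan–Breiman theorem [4] states that $-\frac1i\log P(x_1\cdots x_i)\to h$ almost surely. Apply it to the source and to its time reversal. We obtain $\gamma_d=o(d)$ such that, with probability at least $1-\varepsilon/2$, all $0\le i\le d$ satisfy
$$|\log P(x_{\le i})+hi|\le\gamma_d,\qquad|\log Q(x_{>i})+h(d-i)|\le\gamma_d.$$
On this event $\mathcal D(uv)\le2^{3\gamma_d}P(u)Q(v)$, so the memory on it is $2^{o(d)}$. □

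## 4. A property tester for $([n]^d,\mathcal D)$

We prove Theorem 1. To pay only for the joint entropy, the tester must skip stretches in which the source is predictable. We use a variant of heavy-path decomposition.

**Definition 12.** A nonempty prefix $ut$ of positive probability is *routine* if
$$\lfloor-\log P(ut)\rfloor=\lfloor-\log P(u)\rfloor,$$
and *novel* otherwise. Routine and novel suffixes $sv$ are defined in the same way using $Q$. A step $u|sv\to ut|v$ is *routine* if both $sv$ and $ut$ are.

If $ut$ is routine then $P(ut)>P(u)/2$. So a prefix has at most one routine extension, and the same holds for suffixes. The routine steps therefore partition the nodes into paths, possibly of one node, which we call *tracks*. The points along a track form a nondecreasing sequence.

Each node has the following *duties*.

- **(D1)** If it is at level 0 or $d$, or has a novel prefix or suffix, it checks itself on its track.
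- **(D2)** If it is $u|sv$ with $sv$ novel, it checks $usv$ on the line $(u,\cdot,v)$. If in addition $u$ has a routine extension $ut$, it compares $f(usv)$ with $f(utv)$ and checks $ut|v$ on that node's track.
- **(D3)** If it is $ut|v$ with $ut$ novel, it checks $utv$ on the line $(u,\cdot,v)$. If in addition $v$ has a routine extension $sv$, it compares $f(usv)$ with $f(utv)$ and checks $u|sv$ on that node's track.

In the search tree of the line $(u,\cdot,v)$, the letter $t$ has weight $P(ut)/P(u)+Q(tv)/Q(v)$. These weights sum to 2. In the search tree of a track, a node $z$ has weight $\omega(z)$, the sum of $w$ over the nodes whose duties include checking $z$ on that track.

**entropy-test** $(f,\mathcal D,K,\varepsilon)$

```
1  if H < ε then ACCEPT
2  λ ← 32 K² (d+1) / ε²
3  for each node z, independently with probability min{1, λ w(z)}
       perform the duties of z
4  REJECT if a violating pair was seen, otherwise ACCEPT
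```

We first bound the number of queries.

**Claim 13.** *The total $\omega$-weight of a track is at most $24w(z)$ for every node $z$ on it.*

**Proof.** Let the track be $u_a|v_a,\dots,u_b|v_b$, and put $q=P(u_a)Q(v_b)$. By Definition 12, all its nodes have $w$-weight between $q/4$ and $q$. Only its first and last nodes can have duty (D1), and they contribute at most $2q$.

A node that checks $u_j|v_j$ under (D2) has the form $u|sv_j$, where $sv_j$ is novel and $P(u)\le2P(u_j)\le2P(u_a)$. As $s$ and $j$ vary, the events that a sample ends with such a novel suffix $sv_j$ are disjoint. Indeed, if $j<j'$, then $sv_j$ ends with $v_{j'-1}$, which is the routine extension of $v_{j'}$. Each of these events implies that the sample ends with $v_b$. So (D2) contributes at most $2q$, and by symmetry so does (D3). The total is at most $6q$. □

By Lemma 9 and Claim 13, duty (D1) costs $O(1)$. Since $w(ut|v)/w(u|sv)\le Q(v)/Q(sv)$, duty (D2) costs $O(1+\log(Q(v)/Q(sv)))$. Multiply this expression by $w(u|sv)$ and sum. As $\sum_uP(u)=1$ at each level, we obtain
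$$\sum_{sv\text{ novel}}Q(sv)\Big(1+\log\frac{Q(v)}{Q(sv)}\Big)
=\mathop{\mathbf E}_{x\sim\mathcal D}\sum_{\substack{sv\text{ a novel}\\ \text{suffix of }x}}\Big(1+\log\frac{Q(v)}{Q(sv)}\Big)\le2H.$$
The inequality holds because $x$ has at most $-\log\mathcal D(x)$ novel suffixes, and the logarithms over all its suffixes telescope to $-\log\mathcal D(x)$. The same bound holds for (D3).

This also pays for (D1), except at levels 0 and $d$. There, the points with $\mathcal D(x)\le1/2$ have total probability at most $H$, and there is at most one other point. The expected query complexity is thus $O(\lambda H+1)$. This is $O(\lambda H)$ whenever line 2 is reached.

We turn to correctness. If $H<\varepsilon$, the last observation shows that one point has probability greater than $1-\varepsilon$, so no function is $\varepsilon$-far.

Otherwise, let $B$ be the set of nodes whose duties reveal a violation, and consider a route that avoids $B$. Take one of its non-routine steps $u|sv\to ut|v$.

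- If $sv$ and $ut$ are both novel, both ends check themselves on their common line and on their tracks.
- If exactly one is novel, that end compares the two values and checks both ends on their tracks.

In either case $f$ does not decrease along the step, and both ends pass their track checks. The first and last nodes of the route also pass their track checks. By Lemma 9, $f$ does not decrease between the ends of any maximal run of routine steps. So the route is not violating.

Thus $B$ meets every violating route. If $f$ is $\varepsilon$-far, Lemma 11 shows that the tester accepts with probability at most $e^{-\lambda w(B)}\le e^{-2}$. This proves Theorem 1. □

## 5. Lower bounds for unknown distributions

We prove Theorem 4. As in [10], we hide violating pairs using random sets. Call a set $z\subseteq[r]$ *low* if $|z|\le r/2$, and *high* otherwise.

**Lemma 14.** *Let $N$ be a power of two, $k=\log N+2$ and $r\ge8k^2$. There are low sets $A_1,\dots,A_N$ and high sets $B_1,\dots,B_N$ in $[r]$ such that:*

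*(i) $A_a\subseteq B_b$ for all but a fraction $2k^2/r$ of the pairs $(a,b)$;*

*(ii) every low set contains $A_a$ for at most $r$ indices $a$, and every high set is contained in $B_b$ for at most $r$ indices $b$.*

**Proof.** Form each $A_a$, and the complement of each $B_b$, by drawing $k$ independent uniform elements. Then $\Pr[A_a\not\subseteq B_b]\le k^2/r$, so (i) holds with probability at least $1/2$. Condition (ii) fails with probability at most $2^rN^r2^{-kr}=2^{-r}$. □

### 5.1. Nonadaptive testers

Let $\ell$ be large, and set $N=2^\ell$, $M=4\ell(\ell+1)$ and $r=\ell k^2M$. For $j\in[M]$, put
$$g_j=\Big\lfloor\frac{j-1}{4\ell}\Big\rfloor,\qquad I_j=[j-\ell+g_j,\ j+g_j],\qquad J_j=[j-g_j,\ j+\ell-g_j].$$
Both intervals contain $j$. As $j$ grows, they slowly exchange sides, which makes splicing expensive from either end.

A *key* $\kappa$ consists of strings $\kappa_c\in\{0,1\}^{5\ell^2}$ for $1-\ell\le c\le M+\ell$. A point of the cube has one block for each $c$, in increasing order. Block $c$ has a pair of coordinates for each bit of $\kappa_c$, encoding it as $01$ or $10$. If $c\in[M]$, these are followed by a *field* of $r$ coordinates, read as a subset of $[r]$. Thus $d=O(\ell^7)$.

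Choose independent uniformly random functions $\phi_j$ of $\kappa_{I_j}$ and $\psi_j$ of $\kappa_{J_j}$, with values in $[N]$. Let $X(\kappa)$ and $Y(\kappa)$ be the points with key $\kappa$ whose $j$th fields are, respectively,
$$A_{\phi_j(\kappa_{I_j})}\qquad\text{and}\qquad B_{\psi_j(\kappa_{J_j})}.$$
To sample from $\mathcal D$, choose a uniform key and a uniform *type*, $X$ or $Y$. Take the corresponding point. Then, independently with probability $\eta=1/(2M)$ for each field, replace its index by a uniform element of $[N]$.

**The memory.** Fix a type, and a cut inside or at the end of block $c$. At most $\ell+2$ of the intervals of that type contain $c$, because $g_j$ takes at most two consecutive values when $|j-c|\le\ell$.

Let $\mathcal E$ be the distribution obtained by making the indices of those fields independent and uniform. Under $\mathcal E$, the two sides are independent given the key bit or field index, if any, that the cut splits. The distribution of the fixed type lies between $\eta^{\ell+2}\mathcal E$ and $N^{\ell+2}\mathcal E$. By Lemma 8, $\mathcal D$ has memory at most
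$$2N(N/\eta)^{\ell+2}=2^{\ell^2+O(\ell\log\ell)}.\tag{2}$$

**The functions.** If a point does not encode a key, let $f$ be 1 if one of its pairs is $11$, and 0 otherwise. The *box* of $\kappa$ is $\{z:X(\kappa)\le z\le Y(\kappa)\}$, which may be empty. Call a point *lower* if fewer than $2\ell$ of its fields are high, and *upper* otherwise. For $z$ with key $\kappa$, set
$$f(z)=\begin{cases}b_0(\kappa)&\text{if $z$ is a lower point of the box,}\\ b_1(\kappa)&\text{if $z$ is an upper point of the box,}\\ \mathbf 1[z\ge X(\kappa)]&\text{otherwise.}\end{cases}$$
The bits $b_0(\kappa)$ are independent and uniform. In the *positive* experiment $b_1=b_0$, and in the *negative* experiment $b_1=1-b_0$.

Points with different keys are incomparable. Outside a box, points above a member of the box have value 1, and points below a member have value 0. It follows that $f$ is monotone in the positive experiment.

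By Lemma 14(i), the expected fraction of empty boxes is at most $2/\ell$. So in the negative experiment, with probability $1-o(1)$, the pair $X(\kappa),Y(\kappa)$ is violating for at least a third of the keys. These pairs are disjoint, and each endpoint has at least a quarter of the probability of its key. Hence $f$ is $1/12$-far.

The answers have the same law in the two experiments unless some box receives both a lower and an upper query. To bound that event, define for $T\subseteq[M]$
$$\mathcal N(T)=\{j\in[M]:I_j\cap J_t\ne\emptyset\text{ for some }t\in T\}.$$

**Claim 15.** *If $1\le|T|\le2\ell$, then $|\mathcal N(T)|\ge|T|+2\ell-4$.*

**Proof.** The intervals $I_j$ and $J_t$ meet exactly when $0\le j-t+g_j+g_t\le2\ell$. Put $e(t)=t-2g_t$. The interval $[e(t)+1,\ e(t)+2\ell-1]$ lies in $[M]$. Its elements $j$ satisfy $|j-t|\le2\ell$, and so $|g_j-g_t|\le1$. It is therefore contained in $\mathcal N(\{t\})$.

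If two of these intervals, for $t\in T$, are disjoint, then $|\mathcal N(T)|\ge4\ell-2$ and we are done. Otherwise $e(T)$ has diameter at most $2\ell-2$. The map $e$ takes each value at most twice, and its repeated values come in consecutive pairs spaced $4\ell-2$ apart. Hence $|e(T)|\ge|T|-2$. The union of the intervals has at least $|e(T)|+2\ell-2$ elements. □

Consider a tester with at most $q\le2^{2\ell^2}$ samples and queries. With probability $1-o(1)$, no two samples have the same string $\kappa_c$ at any position $c$. Assume this. Condition on the tester's coins, on the keys, types and noise of the samples, and on the entries of $\phi$ and $\psi$ used to produce them. The queries are now fixed, and all other entries remain independent and uniform.

Fix a key $\kappa$. Let $F_X$ be the set of $j$ for which $\kappa$ agrees on $I_j$ with some sample of type $X$. Define $F_Y$ similarly, using $J_j$ and type $Y$. Since samples share no string, $F_X$ is disjoint from $\mathcal N(F_Y)$.

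For a query $z$ with key $\kappa$, let $c(z)$ count its low fields outside $F_X$ and its high fields outside $F_Y$. By Lemma 14(ii), $z$ lies in the box with probability at most $(r/N)^{c(z)}$. There are three cases.

- If $F_Y=\emptyset$, every upper query has $c(z)\ge2\ell$.
- If $1\le|F_Y|\le2\ell$, Claim 15 gives at least $2\ell-4$ indices outside $F_X\cup F_Y$. Every query then has $c(z)\ge2\ell-4$.
- If $|F_Y|>2\ell$, apply Claim 15 to a subset of size $2\ell$. At least $4\ell-4$ indices lie outside $F_X$, so every lower query has $c(z)\ge2\ell-4$.

So if a box receives both kinds of query, it receives one with $c(z)\ge2\ell-4$. This has probability at most $q(r/N)^{2\ell-4}$. A tester must separate the experiments with advantage $1/3-o(1)$, and therefore
$$q\ge2^{2\ell^2-O(\ell\log\ell)}.$$
Take the largest $\ell$ for which (2) is at most $K$. Then $\log K=(1+o(1))\ell^2$, which proves part (a).

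### 5.2. Adaptive testers

Let $N$ be the largest power of two with $8N\le K$, and let $r=8k^2$. Use a key of $3\log N$ bits followed by a single field. Let $\phi$ and $\psi$ be random functions of the whole key, and define $\mathcal D$ as before with $\eta=1/2$.

For each type, Lemma 8(b) bounds the memory by $4N$ at cuts inside the key, and Lemma 8(a) bounds it by $N$ at the other cuts. So $\mathcal D$ has memory at most $K$.

Keep the definition of $f$ on points that encode no key. For key $\kappa$, give value $b_0(\kappa)$ to low fields containing $A_{\phi(\kappa)}$, and value $b_1(\kappa)$ to high fields contained in $B_{\psi(\kappa)}$. All other fields get the *default* value, which is 0 if low and 1 if high. If $b_0=b_1$, then $f$ is monotone. In the negative experiment, each key independently gives a violating pair $X(\kappa),Y(\kappa)$ with probability at least $3/8$. So $f$ is $1/12$-far with probability $1-o(1)$.

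Draw the $q\le N$ samples first. Their keys are distinct with probability $1-o(1)$. Reveal $\psi(\kappa)$ and $b_1(\kappa)$ for the keys of samples of type $Y$, and reveal $\phi(\kappa)$ and $b_0(\kappa)$ for all other keys. The revealed data have the same law in both experiments.

Simulate the tester, answering with the default value on the unrevealed side of each key. The simulated queries are independent of the unrevealed indices. By Lemma 14(ii), the simulation differs from the true run with probability at most $qr/N$ in either experiment. Hence $q=\Omega(N/r)$, which proves part (b). □

## 6. A lower bound for known Markov fields

We prove Theorem 5. For the upper bound, order the blocks as in Corollary 3. At a cut, condition also on the state of the vertex whose block is split. With $k$ states per vertex, the memory is at most $k^{p+1}$, and Theorem 1 applies.

For the lower bound, we use matchings singled out by linear functionals, in the spirit of [8,17]. Write $G=(V,E)$, $\Lambda=V\cup E$ and $R=T^8$. Let $\Lambda_v$ consist of $v$ and its incident edges, and write $\xi|_v$ for the restriction of $\xi\in\mathbb Z^\Lambda$ to $\Lambda_v$. Let $\tau_v$ be the linear form that gives the edges at $v$ the coefficients $1,T,T^2$, as many as are needed.

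For $t\in\{0,\dots,T-1\}^E$, define $a(t)\in\mathbb Z^\Lambda$ by
$$a(t)_e=t_e,\qquad a(t)_v=\tau_v(t)^2.$$
Let $A_v$ be the set of all restrictions $a(t)|_v$. A nonzero difference of two elements of $A_v$ determines $\tau-\tau'\ne0$ and $\tau^2-\tau'^2$, and so determines both elements. Thus two distinct elements of a set $y-A_v$ determine $y$.

The block of $v$ is the indicator vector of a set $z_v\subseteq\{-R,\dots,R\}^{\Lambda_v}$. For $\xi\in[R]^\Lambda$, define points by
$$X(\xi)_v=\{\xi|_v\},\qquad Y(\xi)_v=\xi|_v-A_v.$$
The distribution $\mathcal D$ chooses $\xi$ and the type, $X$ or $Y$, uniformly. Let the state of $v$ be the type together with $\xi|_v$. The states are uniform subject to equality constraints along edges, so $\mathcal D$ is a hidden Markov field of the stated size.

Call $U\subseteq V$ *reachable* if it can be obtained from $\emptyset$ by adding or removing one vertex at a time, using only sets whose edge boundary $\partial$ has size less than $p$.

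**Claim 16.** *$V$ is not reachable.*

**Proof.** We use the uncrossing argument of [2]. Suppose there is a sequence $\emptyset=U_0,\dots,U_m=V$ with $|U_{i+1}\setminus U_i|\le1$ and $|\partial U_i|<p$. Among those of this length, minimize $\sum|\partial U_i|$ and then $\sum|U_i|$.

Suppose $U_i\not\subseteq U_{i+1}$. Minimality gives $|\partial(U_i\cup U_{i+1})|\ge|\partial U_{i+1}|$, since otherwise the union could replace $U_{i+1}$. By submodularity, $|\partial(U_i\cap U_{i+1})|\le|\partial U_i|$. Replacing $U_i$ by the intersection then contradicts minimality.

So the sequence is increasing. It orders $V$ with fewer than $p$ edges leaving each initial segment, contrary to [12]. □

Put $U(z)=\{v:|z_v|\ge2\}$. Call $z$ *lower* if $U(z)$ is reachable, and *upper* otherwise. Each $X(\xi)$ is lower and each $Y(\xi)$ is upper.

Choose $t$ uniformly, and write $a=a(t)$. Define
$$L_v(y)=y_v-2\tau_v(t)\tau_v(y),\qquad\Phi(z)=\sum_v\max_{y\in z_v}L_v(y),$$
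where an empty maximum is an integer below all other values. The function $\Phi$ is monotone and integer-valued. When $\xi$ and $\xi+a$ both lie in $[R]^\Lambda$, the *box* of $\xi$ is $\{z:X(\xi)\le z\le Y(\xi+a)\}$. At least a fraction $1-3/T$ of all $\xi$ have a box.

On $A_v$, the form $L_v$ has the unique minimizer $a|_v$. On $Y(\xi+a)_v$ it therefore has the unique maximizer $\xi|_v$. It follows that the boxes are disjoint. It also follows that if $z\le z'$, $\Phi(z)=\Phi(z')$ and $z'$ lies in a box, then $z$ lies in the same box.

Let $f=\Phi$ outside the boxes. In the box of $\xi$, subtract $b_0(\xi)/2$ from $\Phi$ at lower points and $b_1(\xi)/2$ at upper points, with the bits chosen as in Section 5.1. By the preceding paragraph, $f$ is monotone in the positive experiment. In the negative experiment, about half the boxes have violating endpoints, so $f$ is $1/12$-far with probability $1-o(1)$. Again, the answers have the same law unless some box receives both kinds of query.

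Fix a lower query $z$ and an upper query $z'$. Transform $U(z)$ into $U(z')$ by changing the vertices of their symmetric difference one at a time. Some set $W$ on the way satisfies
$$|\partial W|\ge p,\qquad U(z)\cap U(z')\subseteq W\subseteq U(z)\cup U(z').$$

Suppose both queries lie in the box of some $\xi$. For $v\notin W$, one of $z_v,z'_v$ is a singleton, and it determines $\xi|_v$. For $v\in W$, one of them has at least two elements, and it determines $(\xi+a)|_v$. So the two queries determine $t_e$ for every $e\in\partial W$.

They therefore share a box with probability at most $T^{-p}$. A tester with $q$ queries needs $q^2T^{-p}=\Omega(1)$. This proves Theorem 5. □

## 7. Proof of Lemma 11

Call a coupling $(X,Y)$ of two distributions *ordered* if $X\le Y$ always.

**Claim 17.** *There are $m\ge\varepsilon/4$ and distributions $\mu,\nu\le\mathcal D/m$, supported on $\Gamma$, that have an ordered coupling, and all of whose ordered couplings are supported on violating pairs.*

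**Proof.** Consider nonnegative measures $\sigma$ on pairs $x\le y$ whose two marginals are each at most $\mathcal D\mathbf 1_\Gamma$. Choose one that maximizes
$$\sum\sigma(x,y)\,(f(x)-f(y)),$$
and subject to this has the least total mass $m$.

Let $C$ be the set of points at which at least one marginal equals $\mathcal D\mathbf 1_\Gamma$. It meets every violating pair, since otherwise we could add mass to that pair. Hence $\varepsilon\le\mathcal D(C)\le2m+\varepsilon/2$.

Let $\mu,\nu$ be the marginals of $\sigma/m$, and let $\pi$ be any ordered coupling of them. The objective depends only on the marginals, so $m\pi$ is also a maximizer of least mass. If it gave mass to a pair with $f(x)\le f(y)$, deleting that pair would reduce the mass without reducing the objective. □

Let $(X,Y)$ be an ordered coupling of $\mu$ and $\nu$ of **maximum Shannon entropy**. One exists by compactness. The nodes
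$$Z_i=Y_{\le i}\,|\,X_{>i}\qquad(0\le i\le d)$$
always form a violating route.

Fix $i$, and split $X=(X',X'')$ and $Y=(Y',Y'')$ after coordinate $i$. Put
$$Z=Z_i=(Y',X''),\qquad W=(X',Y'').$$

**Claim 18.** *$X'$ and $Y''$ are independent given $Z$. Likewise, $X''$ and $Y'$ are independent given $W$.*

**Proof.** Resample $Y''$ from its conditional law given $Z$. This preserves the laws of $(X',X'',Y')$ and of $(X'',Y',Y'')$. So it preserves the laws of $X$ and $Y$, and the inequalities $X'\le Y'$ and $X''\le Y''$. The result is an ordered coupling whose entropy is larger by $I(X';Y''\mid Z)$. By maximality, this quantity is zero. The second statement follows by resampling $Y'$ given $W$. □

**Claim 19.** $\displaystyle\sum_z\frac{\Pr[Z=z]^2}{w(z)}\le\frac{K^2}{m^2}$, *where $z$ ranges over the nodes at level $i$.*

**Proof.** For a random variable $A$, write $p(A)$ for the probability of its observed value, and similarly for conditional probabilities. Claim 18 says that
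$$p(X,Y)\,p(Z)=p(X,Y')\,p(X'',Y),\qquad p(X,Y)\,p(W)=p(X,Y'')\,p(X',Y).$$
Multiplying these identities and rearranging gives
$$p(Z)=\frac{\mu(X)\nu(Y)}{p(W)}\,R_1R_2,\qquad R_1=\frac{p(Y''\mid X)}{p(Y''\mid X,Y')},\quad R_2=\frac{p(X'\mid Y)}{p(X'\mid X'',Y)}.\tag{3}$$

Summing over the values of $Y''$ shows that $\mathbf E[R_1\mid X,Y']\le1$. Similarly, $\mathbf E[R_2\mid X'',Y]\le1$. Each of these conditionings determines $Z$, so $\mathbf E[R_1\mid Z]\le1$ and $\mathbf E[R_2\mid Z]\le1$.

Take logarithms in (3), take the expectation given $Z=z$, and apply Jensen's inequality to each of the three terms. We obtain
$$\Pr[Z=z]\le\mathbf E\Big[\frac{\mu(X)\nu(Y)}{p(W)}\ \Big|\ Z=z\Big].\tag{4}$$

Apply the first inequality of (1) to $X$ and the second to $Y$. This gives
$$\mu(X)\nu(Y)\le\frac{\alpha(X')Q(X'')\,P(Y')\beta(Y'')}{m^2}=\frac{w(Z)\,\alpha(X')\beta(Y'')}{m^2}.$$
Substitute this in (4), multiply by $\Pr[Z=z]/w(z)$, and sum over $z$:
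$$\sum_z\frac{\Pr[Z=z]^2}{w(z)}\le\frac1{m^2}\,\mathbf E\Big[\frac{\alpha(X')\beta(Y'')}{p(W)}\Big]\le\frac1{m^2}\sum_{u,v}\alpha(u)\beta(v)\le\frac{K^2}{m^2}.\qquad\square$$

The route $Z_0,\dots,Z_d$ always meets $B$. By Cauchy–Schwarz and Claim 19,
$$1\le\sum_{i=0}^d\Pr[Z_i\in B_i]\le\frac Km\sum_{i=0}^d\sqrt{w(B_i)}\le\frac Km\sqrt{(d+1)\,w(B)}.$$
Since $m\ge\varepsilon/4$, Lemma 11 follows. □

## 8. Future work

(1) *Adaptivity.* For adaptive testers under unknown distributions, Theorems 2 and 4 place the exponent of $K$ between 1 and 2. We do not know its value, or whether the lower bound of Theorem 5 survives adaptivity.

(2) *States and leakage.* The distributions of Section 5.1 have memory at most $K$, but need not be hidden Markov sources with $K$ states. The optimal exponent for that smaller class remains open.

(3) *The dimension.* Can the factor $d$ be removed from Theorem 1 while keeping the dependence on $K$ and $1/\varepsilon$ polynomial? For $K=1$ it can [5].
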